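# Non-Metric Multilevel Facility Location in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-metric $k$-level facility location with nonnegative costs, $n$ clients and input size $N$. Let $p_1=1$, $p_{i+1}=1-e^{-p_i}$, and $\rho_k(\alpha)=\max_{1\le i\le k}(1-i\alpha)/p_i$. For fixed $k$ and fixed rational $0\le\alpha<1$, we give a deterministic $(\rho_k(\alpha)\ln n+O(1))$-approximation in time $N^{O(n^\alpha)}$. Under the Satisfiability Hypothesis, no deterministic algorithm with this running time has a smaller leading constant. For $\alpha>0$, both results extend to an unbounded number of levels and to the directed Steiner tree problem. In particular, that problem has the set cover ratio $(1-\alpha)\ln n+O(1)$ for $\alpha\ge 1/(e+1)$ and, under the same hypothesis, for no smaller $\alpha$.

## 1 Introduction

In a facility location problem we open facilities and link $n$ clients to them, so as to minimize the opening costs plus the link costs. The problem is *non-metric* if the link costs need not satisfy the triangle inequality. With one level of facilities it behaves like set cover: the best ratio in polynomial time is $(1+o(1))\ln n$, unless P = NP [7, 8, 16].

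In the multilevel problem, each client is served through a chain of $k$ facilities. Fleischer, Li, Tian, and Zhu [9] gave an $O(\ln^k n)$-approximation for this problem and for the related concentrator location problem. In this paper we consider both problems at every running time $N^{O(n^\alpha)}$ with $0\le \alpha<1$. We give logarithmic approximations and show that their leading constants are optimal under the Satisfiability Hypothesis.

Section 2 defines the problems, and Section 3 compares our results with earlier work. Section 4 contains the algorithm and Section 5 the lower bound. Section 6 lists some open questions.

## 2 The Models

Throughout, costs are nonnegative rationals, $N$ is the input size, $n\ge2$, and $\alpha\in[0,1)$ is a fixed rational. Feasibility is easy to test, so our algorithms assume it. We write $OPT$ for the optimal cost and $[D]$ for $\{1,\dots,D\}$.

### 2.1 Multilevel Facility Location

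We are given a set $\mathcal C=\mathcal F_0$ of $n$ clients and sets $\mathcal F_1,\dots,\mathcal F_k$ of facilities. Facility $f$ has opening cost $f^0$. Links join consecutive levels, and each link has a cost. A solution gives every client a path through the levels $1,\dots,k$, and pays once for each facility that it uses.

In the *$k$-level facility location problem* ($k$-UFL), a link is paid for by every client that uses it. In the *$k$-level concentrator location problem* ($k$-LCLP), a link is paid for only once.

### 2.2 Directed Steiner Tree

In the *directed Steiner tree problem* (DST) we are given a digraph $G$ with arc costs, a root $r$, and $n$ terminals, which we also call clients. We seek a cheapest subgraph in which $r$ reaches all clients. By attaching copies at zero cost, we may assume that clients have no outgoing arcs. The shortest path distance from $u$ to $v$ is $\mathrm{dist}(u,v)$.

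An instance *has $k$ levels* if its vertices form layers $\{r\},\mathcal F_k,\dots,\mathcal F_1,\mathcal C$ and each arc leads from one layer to the next. For an unrestricted instance we set $k=\infty$.

## 3 Background and New Results

### 3.1 Polynomial Time

Zhang [22] gave an $O(\ln n)$-approximation for 2-UFL. Fleischer et al. [9] obtained $O(\ln^k n)$ and conjectured a logarithmic ratio for every $k$. For fixed $k$, this order of growth already follows from work on DST. Instances with $k$ levels have an $O(k\log n)$-approximation in time $N^{O(k)}$ [3, 10, 20], and Section 4.1 transfers this bound to facility location.

For unrestricted DST, the ratio $O(\log^2n/\log\log n)$ is possible in quasi-polynomial time [12, 13]. Halperin and Krauthgamer [15] excluded $\log^{2-\epsilon}n$ unless NP has quasi-polynomial Las Vegas algorithms. Recent papers, among them [1, 14], conditionally exclude every polylogarithmic ratio in polynomial time. They also determine the time needed for polylogarithmic and larger ratios.

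We are concerned with ratios of order $\ln n$ and their leading constants. Define
$$p_1=1,\qquad p_{i+1}=1-e^{-p_i}.$$
The first values of $1/p_i$ are approximately $1,\ 1.582,\ 2.134,\ 2.673$. We have $1/p_{i+1}=\frac12+\frac12\coth(p_i/2)$, and $1/y\le\coth y\le 1/y+y/3$ for $y>0$. Hence
$$\frac12\le\frac1{p_{i+1}}-\frac1{p_i}\le\frac12+\frac{p_i}{12}.$$
It follows that $1/p_i\le i$ and $1/p_i=i/2+O(\log(i+1))$.

### 3.2 Subexponential Time

Cygan, Kowalik, and Wykurz [6] showed that set cover can be approximated within $(1-\alpha)\ln n+O(1)$ in time $N^{O(n^\alpha)}$. Conditional lower bounds and extensions to Steiner problems were studied in [4, 5]. In particular, Cygan, Halldórsson, and Kortsarz [4] obtained the same leading constant for DST when $\alpha\ge1/2$. For smaller $\alpha$, the methods of [12, 13] can be tuned to give $O((\log n)/\alpha)$. To our knowledge, the right constant for $0<\alpha<1/2$ was not known, even for two levels.

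Our results are expressed by the piecewise linear function
$$\rho_k(\alpha)=\max_{1\le i\le k}\frac{1-i\alpha}{p_i}.$$
For fixed $k$, we approximate $k$-UFL and $k$-LCLP within $\rho_k(\alpha)\ln n+O(1)$ in time $N^{O(n^\alpha)}$ (Theorem 1). The endpoint $\alpha=0$ is a polynomial-time algorithm. For $\alpha>0$, the number of levels may be part of the input, and the result also holds for DST with $k=\infty$. The estimate for $1/p_i$ shows that $\rho_\infty(\alpha)=(1+o(1))/(8\alpha)$ as $\alpha\to0$.

The matching lower bound for deterministic algorithms (Theorem 3) uses the following assumption of Stearns and Hunt [21], in the form given in [14].

**Satisfiability Hypothesis (SH).** For no $\delta>0$ can 3-SAT with $s$ clauses be solved deterministically in time $2^{O(s^{1-\delta})}$.

Unlike the Exponential Time Hypothesis, SH permits time $2^{o(s)}$. It is compatible with the recent subexponential algorithms for 3-SAT, as discussed in [1, 14].

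Our algorithm guesses the top of an optimal tree, as in [4]. It describes the rest by a search tree in the manner of Grandoni, Laekhanukit, and Li [13], and rounds a linear program from the top down, following Garg, Konjevod, and Ravi [11]. The gain comes from stopping the sampling before all clients are covered. A client that is missed can still use the deepest part of its route that was sampled. The deeper this part is, the cheaper the repair, which yields the factors $1-i\alpha$.

The lower bound combines the recursive composition of [15] with partition systems in the style of Feige [8] and Moshkovitz [18]. The use of a near-linear PCP to control the running time follows [4]. Iterated bounds of the form $1-e^{-x}$ also occur in work on the metric multilevel problem [2, 17].

## 4 $k$-Level Facility Location

### 4.1 Steiner Trees and Facility Location

An instance of $k$-LCLP is a DST instance with $k$ levels. We add a root above $\mathcal F_k$, direct all links towards the clients, and add $f^0$ to the cost of every arc entering $f$. For $k$-UFL we use the standard device of recording the distance travelled.

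**Lemma 1.** *$k$-UFL reduces in polynomial time to DST with $k$ levels and the same clients, with a loss of a factor $1+1/n$.*

*Proof.* Let $U$ be the maximum, over all clients, of the cheapest cost of serving that client alone. Then $U\le OPT\le nU$, and we may assume $U>0$. Round every link cost up to a multiple of $\mu=U/(kn^2)$. This raises the optimum by at most $kn\mu\le OPT/n$.

Create a vertex $(f,t)$ for each facility $f$ and each multiple $t$ of $\mu$ in $[0,2nU]$. There are three kinds of arcs.

- For $f\in\mathcal F_k$, there is an arc $r\to(f,0)$ of cost $f^0$.
- A link of cost $a$ from $f$ down to a facility $g$ gives arcs $(f,t)\to(g,t+a)$ of cost $g^0$.
- A link of cost $a$ from $f$ to a client $c$ gives arcs $(f,t)\to c$ of cost $t+a$.

A Steiner tree projects to a $k$-UFL solution of no greater cost. Conversely, take an optimal solution of the rounded instance. Each facility that it uses may forward all its clients along one shortest route through used facilities. The paths then form a forest, which lifts to a Steiner tree of the same cost. □

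In the rest of this section we solve DST with $k$ levels, where $k=\infty$ is allowed if $\alpha>0$. Let $h\ge1$ be the largest integer with $h\le k$ and $h\alpha<1$. Put
$$B=\lceil n^\alpha\rceil,\qquad b=(h+3)(B+2),$$
$$\Delta_i=\lfloor n^{1-i\alpha}\rfloor\quad(1\le i\le h),\qquad \Delta_{h+1}=1.$$
Choose an integer $\lambda$ with $\rho_k(\alpha)\ln n\le\lambda\le\rho_k(\alpha)\ln n+2$. Then
$$e^{-\lambda p_i}\le 1/\Delta_i\qquad(1\le i\le h).\tag{1}$$

### 4.2 Tasks and Plans

A *task* is a pair $(u,v)$ of vertices with $\mathrm{dist}(u,v)<\infty$, where $u=v$ is allowed. A *plan* for this task is an arborescence $P$ on at most $b$ vertices of $G$ that is rooted at $u$ and contains $v$. Its arcs may be any pairs at finite distance. Its cost $w(P)$ is the sum of these distances. For a client $c$, let
$$d_c(P)=\min_{z\in V(P)\cup\{r\}}\mathrm{dist}(z,c).$$
The *subtasks* of $P$ are its arcs $(u',v')$, together with $n$ separate copies of $(u',u')$ for each vertex $u'$ of $P$.

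Fix a plan $P_0$ for $(r,r)$. The *search tree* has root $P_0$ at depth 0. A node of depth less than $h$ has, for each of its subtasks, one child for each plan of that subtask. Different occurrences of a plan are different nodes. There are $N^{O(b)}$ choices of $P_0$, and each search tree has $N^{O(bh)}$ nodes.

A *selection* is obtained from the top down. We select $P_0$, and for each subtask of a selected node of depth less than $h$ we select exactly one child. To *buy* a selection means to buy a shortest path for each arc of each of its plans of depth $h$.

**Lemma 2.** *After a selection is bought, $r$ reaches every vertex of every selected plan.*

*Proof.* We first claim that the root of a selected plan reaches all vertices of that plan. This is clear at depth $h$. At a smaller depth, each arc $(u',v')$ is a subtask, and the plan selected for it has root $u'$ and contains $v'$. So the claim follows by upward induction.

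The root of $P_0$ is $r$, and the root of any other selected plan is a vertex of its parent. The lemma follows by downward induction. □

### 4.3 The Linear Program

The variable $y_P$ says that node $P$ is selected. For each client $c$, the variables $x_{c,P}$ describe a unit flow from $P_0$ to depth $h$. We minimize
$$\lambda\sum_{P\text{ of depth }h}w(P)\,y_P+\sum_{c\in\mathcal C}\sum_{i=0}^{h}\frac1{\Delta_{i+1}}\sum_{P\text{ of depth }i}d_c(P)\,x_{c,P}.\tag{2}$$
The constraints are $x_{c,P_0}=y_{P_0}=1$, the bounds $0\le x_{c,P}\le y_P$, and, for every node $P$ of depth less than $h$,
$$\sum_{P'\text{ child of }P\text{ for }\tau}y_{P'}=y_P\quad\text{for each subtask }\tau\text{ of }P,$$
$$\sum_{P'\text{ child of }P}x_{c,P'}=x_{c,P}\quad\text{for each client }c.$$

**Lemma 3.** *For some $P_0$, the linear program has value at most $(\lambda+h+1)\,OPT$.*

*Proof.* Let $T$ be an optimal arborescence whose leaves are exactly the clients, and let $t_i=\max\{1,n^{1-i\alpha}\}$. Note that $t_i/t_{i+1}\le B$.

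For $i=0,\dots,h+1$ we partition the arcs of $T$ into subarborescences, the *pieces of depth $i$*. Each piece has a marked vertex, and the following will hold.

- A piece of depth $i$ contains at most $t_i$ clients.
- Neither its root nor its mark is a client.
- If $i\ge1$, exactly one of its arcs leaves its root. We call this the *top arc*.

The only piece of depth 0 is $T$, marked at $r$.

*Splitting a piece.* Let $Q$ be a piece of depth $i\le h$, with root $u$ and mark $v$. Call an arc of $Q$ *heavy* if

(a) more than $t_{i+1}$ clients of $Q$ lie below it, or

(b) it lies on the path from $u$ to $v$, or

(c) $i\ge1$, it is the top arc, and it does not enter a client.

Together with $u$, the heavy arcs form an arborescence $H$ that contains no client. The lowest arcs of type (a) have disjoint sets of clients below them, so $H$ has at most $B+2$ leaves. A *branch* consists of a non-heavy arc of $Q$ leaving a vertex of $H$, together with everything below it in $Q$. Each branch has at most $t_{i+1}$ clients.

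We now *name* some vertices of $H$. If $h=k$, we name all of them. There are at most $k(B+2)+1\le b$.

If $h<k$, we first name $u$, $v$, and the leaves and branching vertices of $H$. These are at most $2B+5$ vertices. We then walk down each path between consecutive named vertices, counting the clients in the branches at its interior vertices. When the count exceeds $t_{i+1}$, we name the current vertex and reset the count to zero. This names at most $B$ more vertices, so again the total is at most $b$.

The named vertices cut $H$ into paths. Replacing each path by one arc gives a plan $P(Q)$ for $(u,v)$, with $w(P(Q))\le\mathrm{cost}(Q)$. We split $Q$ into the following pieces of depth $i+1$:

- each of these paths, together with the branches at its interior vertices, marked at its lower end;
- each branch at a named vertex, marked at that vertex.

These pieces have the three required properties. Since $T$ has out-degree at most $n$, they can be assigned to distinct subtasks of $P(Q)$.

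*Pieces of depth $h+1$.* We claim that each has at most one client. If $h<k$, then $(h+1)\alpha\ge1$, so $t_{h+1}=1$.

If $h=k$, all vertices of $H$ are named, so only branches contain clients. By rule (c) and induction, the top arc of a branch of depth $i\le k+1$ enters a vertex that is at least $i$ arcs away from $r$. For $i=k+1$ this vertex is a client, which proves the claim. Hence, for $1\le i\le h+1$, every piece of depth $i$ has at most $\Delta_i$ clients.

*The solution.* Take $P_0=P(T)$. Select the plans $P(Q)$ of all pieces of depth at most $h$. Every unused subtask has the form $(u',u')$, and for these we recursively select the one-vertex plan. Let $y$ be the indicator of this selection. A client $c$ lies in exactly one piece of each depth. Let $x_{c,\cdot}$ be the indicator of the corresponding nodes. All constraints hold.

The pieces of depth $h$ are arc-disjoint, so the first term of (2) is at most $\lambda\,OPT$. Next, let $c$ lie in a piece $Q$ of depth $i$ and in a piece $Q'$ of depth $i+1$. The root of $Q'$ is a vertex of $P(Q)$, so $d_c(P(Q))\le\mathrm{cost}(Q')$. The sum over all clients is at most $\Delta_{i+1}OPT$. Thus each of the $h+1$ values of $i$ contributes at most $OPT$ to (2). □

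### 4.4 Rounding

Given a feasible solution $(x,y)$, we draw $\lambda$ independent selections. For each subtask of a selected node $P$, we independently pick the child $P'$ with probability $y_{P'}/y_P$. We buy all $\lambda$ selections. Then we connect each client $c$ by a shortest path, at cost
$$R_c=\min\{d_c(P): P\text{ belongs to one of the selections}\}.$$
The result is feasible by Lemma 2.

**Lemma 4.** *The expected amount paid is at most the value (2) of $(x,y)$. A solution of at most this cost can be found deterministically, in time polynomial in the size of the linear program and of $(x,y)$.*

*Proof.* A selection contains $P$ with probability $y_P$. So the expected amount paid for the selections is the first term of (2). It remains to bound $\mathbf E[R_c]$. Fix $c$ and write $x_P=x_{c,P}$.

We compare a selection with a branching process. The process starts with one individual of type $P_0$ in generation 0. Each individual of a generation less than $h$ has a Poisson number of children, with mean 1. A child of an individual of type $P$ independently receives the type $P'$, a child of $P$, with probability $x_{P'}/x_P$.

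*Comparison.* Let $\mathcal A$ be any set of nodes. We claim that a selection meets $\mathcal A$ with at least the probability that the process has an individual with type in $\mathcal A$.

For $y_P>0$, let $f_P$ be the probability that the selection meets $\mathcal A$ at or below $P$, given that it contains $P$. For $x_P>0$, let $g_P$ be the probability that an individual of type $P$, or one of its descendants, has its type in $\mathcal A$. Undefined values are set to zero. We show by upward induction that
$$y_Pf_P\ge x_Pg_P.$$
We may assume $x_P>0$. If $P\in\mathcal A$ or $P$ has depth $h$, then $f_P=g_P$, and $y_P\ge x_P$ suffices. Otherwise let $Z=\sum_{P'}x_{P'}g_{P'}$, summed over the children of $P$. Then $1-g_P=e^{-Z/x_P}$, while the induction hypothesis gives
$$1-f_P=\prod_{\tau}\Bigl(1-\sum_{P'\text{ for }\tau}\frac{y_{P'}f_{P'}}{y_P}\Bigr)\le e^{-Z/y_P}.$$
The function $t\mapsto t(1-e^{-Z/t})$ is nondecreasing for $t>0$, which completes the induction. At $P_0$ we obtain the claim.

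Apply the claim to the sets $\{P:d_c(P)\le t\}$ for all $t\ge0$. It follows that $\mathbf E[R_c]$ is at most the expected minimum of $d_c$ over the types occurring in $\lambda$ independent processes.

*The last generation.* By induction, one process has a nonempty generation $i$ with probability $p_{i+1}$. So for $i<h$ its generation $i+1$ is empty with probability $e^{-p_{i+1}}$. Let $I$ be the last generation that is nonempty in at least one of the $\lambda$ processes. For $i<h$, inequality (1) gives
$$\Pr[I=i]\le e^{-\lambda p_{i+1}}\le1/\Delta_{i+1}.$$
Trivially, also $\Pr[I=h]\le1/\Delta_{h+1}$.

The numbers of children do not depend on the types. We may therefore first draw the family trees, then pick an individual of generation $I$, and only then draw the types. Given $I=i$, this individual has type $P$ with probability $x_P$, for each $P$ of depth $i$. Hence
$$\mathbf E[R_c]\le\sum_{i=0}^h\frac1{\Delta_{i+1}}\sum_{P\text{ of depth }i}d_c(P)\,x_P.$$
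Summing over the clients gives the second term of (2).

*Derandomization.* Regard the choices for all repetitions, all nodes with $y_P>0$, and all subtasks as independent variables drawn in advance. Suppose that some of them are fixed. The probability of selecting a node is still a product along its path in the search tree. The product recursion for $f_P$, with the fixed choices substituted, computes $\Pr[R_c\le t]$ for each of the possible values $t=d_c(P)$. Thus we can compute the conditional expectation of the amount paid exactly. We fix the variables one at a time without increasing it. □

### 4.5 Approximating $k$-UFL and $k$-LCLP

The algorithm first converts the instance to DST as in Section 4.1. It solves the linear program for every $P_0$, and rounds the solution of least value.

**Theorem 1.** *Let $0\le\alpha<1$ be a fixed rational, and let $h$ be the largest integer with $h\le k$ and $h\alpha<1$. Then $k$-UFL and $k$-LCLP can be approximated deterministically within*
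$$\rho_k(\alpha)\ln n+O(h)$$
*in time $N^{O(h^2n^\alpha)}$. If $\alpha>0$, the same holds for DST with $k=\infty$.*

*Proof.* By Lemmas 3 and 4, the ratio for the DST instance is at most $\lambda+h+1\le\rho_k(\alpha)\ln n+h+3$. Since $\rho_k(\alpha)\le1/p_h\le h$, the factor $1+1/n$ from Lemma 1 adds only $O(h)$. The running time is $N^{O(bh)}=N^{O(h^2n^\alpha)}$. □

For $\alpha>0$ we have $h<1/\alpha$, so the time is $N^{O(n^\alpha)}$ however large $k$ is. For $\alpha=0$, the tree $H$ in Lemma 3 has at most one arc. We may then take $b=2$, and the time is $N^{O(k)}$.

## 5 Lower Bounds

We construct instances with $k$ levels whose gap is close to $(1-k\alpha)(\ln n)/p_k$. The other terms in the maximum defining $\rho_k$ come from using fewer levels. In the construction, $k$ and an integer $D\ge2$ are constants.

### 5.1 Label Cover

A *label cover* instance consists of a bipartite graph with left side $A$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labelling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The *value* is the largest fraction of edges that one labelling satisfies.

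We use the PCP theorem of Moshkovitz and Raz, specialized to soundness $(\log s)^{-4}$.

**Theorem 2 ([19]; see also [18]).** *A 3-CNF formula with $s$ clauses can be transformed deterministically, in time $2^{(\log s)^{O(1)}}$, into a label cover instance with the following properties. The graph is biregular, with at most $s^{1+o(1)}$ edges and with degrees $(\log s)^{O(1)}$. The alphabet has size at most $2^{(\log s)^{O(1)}}$. The value is 1 if the formula is satisfiable, and at most $\eta=(\log s)^{-4}$ otherwise.*

A *test* $t$ is a sequence of $D$ edges, not necessarily distinct, with a common right end. There are at most $s^{1+o(1)}$ tests. Let $a_j(t)$ be the left end of the $j$-th edge, and let $\pi_{t,j}$ be its map. For a uniformly random test, each $a_j(t)$ is uniform in $A$.

**Lemma 5.** *Suppose that the value is at most $\eta$. Let $L\ge1$, and let a list $\Lambda(a)\subseteq\Sigma$ be given for each $a\in A$. For a random test $t$, the probability is at most $D^2L^2\eta$ that there are $j\ne j'$ for which the lists of $a_j(t)$ and $a_{j'}(t)$ have size at most $L$ and*
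$$\pi_{t,j}\bigl(\Lambda(a_j(t))\bigr)\cap\pi_{t,j'}\bigl(\Lambda(a_{j'}(t))\bigr)\neq\emptyset .$$

*Proof.* Fix $j\ne j'$ and let $q$ be the probability of the event for this pair. Label each left vertex by a random member of its list. Independently, label each right vertex by picking a random incident edge and projecting a random member of the list at its left end. Where a list is empty, use any label. In expectation, at least a fraction $q/L^2$ of the edges is satisfied. So $q\le L^2\eta$, and we sum over the pairs. □

### 5.2 The Costs of the Levels

Define $\theta_1=1$, $W_0=0$, and for $\ell\ge1$
$$\theta_{\ell+1}=\theta_\ell e^{-p_\ell},\qquad W_\ell=p_\ell/\theta_\ell,\qquad \omega_\ell=W_\ell-W_{\ell-1}.$$
We have $\omega_1=1$ and $W_{\ell+1}=(e^{p_\ell}-1)/\theta_\ell>W_\ell$, so all $\omega_\ell$ are positive. The concave function $1-e^{-x}$ lies below its tangent at $x=p_\ell$. For $z\ge0$ this gives
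$$1-e^{-\theta_\ell z}\le p_{\ell+1}+e^{-p_\ell}(\theta_\ell z-p_\ell)=\theta_{\ell+1}(\omega_{\ell+1}+z).\tag{3}$$

A *pattern* is a prefix-closed set of sequences $((j_1,\tau_1),\dots,(j_i,\tau_i))$ with $0\le i\le k$ and entries in $[D]\times\Sigma$. We view it as a tree rooted at the empty sequence. It is *clean* if distinct siblings have distinct last labels $\tau_i$.

A *coloring* is a map $\varphi:\bigcup_{i=1}^k\Sigma^i\to[D]$. It *matches* the above sequence if $\varphi(\tau_1,\dots,\tau_i)=j_i$. It *hits* a pattern if it matches all nonempty prefixes of some node of length $k$. Otherwise it *misses* the pattern.

**Lemma 6.** *A clean pattern with $m_i$ nodes of length $i$ is missed by a uniformly random coloring with probability at least*
$$\exp\Bigl(-\theta_k\sum_{i=1}^k\frac{\omega_{k+1-i}\,m_i}{(D-1)^i}\Bigr).$$

*Proof.* In a clean pattern, distinct nodes have distinct label sequences. So the non-root nodes are matched independently, each with probability $1/D$.

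Let $g(\nu)$ be the probability that some path from $\nu$ down to length $k$ has all its nodes after $\nu$ matched. Thus $g(\nu)=1$ at length $k$. For a shorter node, the inequality $1-x\ge e^{-x/(1-x)}$ gives
$$1-g(\nu)=\prod_{\nu'}\Bigl(1-\frac{g(\nu')}D\Bigr)\ge\exp\Bigl(-\sum_{\nu'}\frac{g(\nu')}{D-1}\Bigr),\tag{4}$$
where $\nu'$ ranges over the children of $\nu$.

For a node of length $k+1-\ell\ge1$, define $z(\nu)=\omega_\ell+\sum_{\nu'}z(\nu')/(D-1)$. Then $g(\nu)\le\theta_\ell z(\nu)$. This holds with equality for $\ell=1$, and (4) and (3) give the induction step. Applying (4) at the root and expanding the definition of $z$ proves the lemma. □

### 5.3 The Reduction

Assume $0<\alpha<1/k$. Fix a small rational $\gamma>0$ such that $\beta=1/\alpha-k-\gamma$ is positive. Choose $D$ with $(D/(D-1))^k\le1+\gamma$, and put
$$Y=\lceil s^\beta\rceil,\qquad K=\frac{\ln Y}{(1+\gamma)^2\theta_k}.$$
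Let $L=O(\log s)$ be a positive integer with $L\ge(1+\gamma)KD^k/\min_{\ell\le k}\omega_\ell$.

*Colorings.* Call a clean pattern *weak* if it has at most $L$ nodes of each length and a random coloring misses it with probability at least $1/Y$. We need a list $\Phi$ of colorings such that every weak pattern is missed by a member of $\Phi$.

There are at most $2^{(\log s)^{O(1)}}$ patterns with at most $L$ nodes of each length. Whether one of them is missed depends on at most $kL$ values of the coloring. So we can list the weak patterns and, by conditional expectations, find a coloring that misses at least a fraction $1/Y$ of them. We discard these patterns and repeat. This constructs $\Phi$ in time $2^{(\log s)^{O(1)}}$, with $|\Phi|\le Y(\log s)^{O(1)}$. By repeating entries we also ensure $|\Phi|\ge Y$.

*Facilities.* For $1\le i\le k$, level $k+1-i$ has one facility for each sequence
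$$((a_1,\sigma_1),\dots,(a_i,\sigma_i))\in(A\times\Sigma)^i.$$
For $i\ge2$, its only upward link leads to its prefix of length $i-1$. Its opening cost is $\omega'_{k+1-i}/|A|^i$, where $\omega'_\ell$ is a fixed rational in $[\omega_\ell,(1+\gamma)\omega_\ell]$.

Let $\mathbf t=(t_1,\dots,t_k)$ be a sequence of tests. An *occurrence* of this facility in $\mathbf t$ is a sequence $(j_1,\dots,j_i)\in[D]^i$ with $a_q=a_{j_q}(t_q)$ for all $q\le i$. The *image* of the occurrence is $((j_1,\tau_1),\dots,(j_i,\tau_i))$, where $\tau_q=\pi_{t_q,j_q}(\sigma_q)$.

*Clients.* There is a client $(\mathbf t,\varphi)$ for each sequence $\mathbf t$ of $k$ tests and each entry $\varphi$ of $\Phi$. It is linked to a facility of level 1 if that facility has an occurrence in $\mathbf t$ such that $\varphi$ matches all nonempty prefixes of its image.

All links have cost zero, so $k$-UFL and $k$-LCLP coincide on this instance. If all links between consecutive levels must be present, give the absent ones a cost greater than $K$. The construction takes time $2^{(\log s)^{O(1)}}$, and
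$$Y\le n\le s^{k+\beta+o(1)},\qquad \log N\le(\log s)^{O(1)}.\tag{5}$$

**Lemma 7.** *If the formula is satisfiable, then $OPT\le(1+\gamma)p_k/\theta_k$. If it is unsatisfiable and $s$ is large enough, there is no solution of cost at most $K$.*

*Proof.* Let $\psi$ be a labelling that satisfies all edges. Open the facilities with $\sigma_q=\psi(a_q)$ for all $q$. There are $|A|^i$ of length $i$, so the cost is
$$\sum_{\ell=1}^k\omega'_\ell\le(1+\gamma)W_k=(1+\gamma)p_k/\theta_k.$$
Consider a client $(\mathbf t,\varphi)$. Let $\tau_i$ be the label of the right end of $t_i$, and put $j_i=\varphi(\tau_1,\dots,\tau_i)$. The client is linked to the open facility with $a_i=a_{j_i}(t_i)$ for all $i$. All prefixes of this facility are open, so the solution is feasible.

Now let the formula be unsatisfiable, and suppose that a solution of cost at most $K$ exists. The set $S$ of facilities that it uses is closed under nonempty prefixes. Draw $\mathbf t$ uniformly at random. The images of all occurrences of members of $S$, together with the empty sequence, form a pattern $\Pi(\mathbf t)$. Since every client is served, every $\varphi\in\Phi$ hits $\Pi(\mathbf t)$. We obtain a contradiction by showing that $\Pi(\mathbf t)$ is weak for some $\mathbf t$.

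Let $M_i$ be the total number of occurrences of members of $S$ of length $i$. It depends only on $t_1,\dots,t_i$, and it bounds the number of nodes of length $i$ in $\Pi(\mathbf t)$. Put $M_0=1$ and
$$Z=\sum_{i=1}^k\omega_{k+1-i}\,M_i/D^i.$$
A facility of length $i$ has $(D/|A|)^i$ occurrences in expectation, so $\mathbf E[Z]\le K$. By Markov's inequality, $Z\le(1+\gamma)K$ with probability at least $\gamma/(1+\gamma)$. In that case all $M_i$ are at most $L$.

Next we bound the probability that all $M_i$ are at most $L$ but $\Pi(\mathbf t)$ is not clean. Fix $i$ and tests $t_1,\dots,t_{i-1}$ with $M_{i-1}\le L$. They determine the nodes of length $i-1$, of which there are at most $L$. Let $\nu$ be one of them. Let $\Lambda_\nu(a)$ be the set of labels $\sigma$ such that $S$ has a member of length $i$ that ends in $(a,\sigma)$ and whose first $i-1$ entries have an occurrence with image $\nu$. For $i=1$ the last condition is void.

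These lists do not depend on $t_i$. The children of $\nu$ are obtained by appending the pairs
$$(j,\pi_{t_i,j}(\sigma)),\qquad j\in[D],\quad\sigma\in\Lambda_\nu(a_j(t_i)).$$
Moreover, $|\Lambda_\nu(a_j(t_i))|\le M_i$ for every $j$. By Lemma 5, the probability that $M_i\le L$ and two children of $\nu$ have the same last label is at most $D^2L^2\eta$. Summing over $\nu$ and $i$ gives at most $kD^2L^3\eta=O(1/\log s)$.

For large $s$ this is less than $\gamma/(1+\gamma)$. So there is a $\mathbf t$ for which $\Pi(\mathbf t)$ is clean and $Z\le(1+\gamma)K$. By Lemma 6 and the choice of $D$, a random coloring misses this pattern with probability at least
$$e^{-\theta_k(1+\gamma)Z}\ge e^{-\theta_k(1+\gamma)^2K}=1/Y.$$
Hence $\Pi(\mathbf t)$ is weak, a contradiction. □

**Theorem 3.** *Assume SH, and fix $k\ge1$, a rational $0\le\alpha<1$, and $\epsilon>0$. No deterministic algorithm with running time $N^{O(n^\alpha)}$ approximates $k$-UFL or $k$-LCLP within $(\rho_k(\alpha)-\epsilon)\ln n$ for all sufficiently large $n$. If $\alpha>0$, the same holds for DST with $k=\infty$.*

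*Proof.* First let $0<\alpha<1/k$. By (5), the ratio of the two bounds in Lemma 7 is
$$\frac{\ln Y}{(1+\gamma)^3p_k}\ge\Bigl(\frac{\beta}{k+\beta}-o(1)\Bigr)\frac{\ln n}{(1+\gamma)^3p_k}.$$
As $\gamma\to0$, the quotient $\beta/(k+\beta)$ tends to $1-k\alpha$. For small enough $\gamma$, an algorithm with ratio $((1-k\alpha)/p_k-\epsilon)\ln n$ therefore decides the satisfiability of all large formulas. If the constructed instance is infeasible, we reject without running the algorithm.

By (5), the total time is $2^{s^{1-\alpha\gamma+o(1)}}$. This contradicts SH.

For arbitrary $k$ and $\alpha>0$, choose $i\le k$ that attains the maximum in $\rho_k(\alpha)$. The maximum is positive, so $i\alpha<1$. Apply the above argument with $i$ levels. For finite $k$, add $k-i$ levels on top, each with one free facility linked at zero cost to the whole level below. For DST, use the conversion of $i$-LCLP from Section 4.1.

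Finally, the case $\alpha=0$ follows because $\rho_k$ is continuous at 0 for finite $k$. □

We can now say when several levels cost no more than one.

**Corollary 1.** *Consider $k$-UFL or $k$-LCLP with fixed $k\ge2$, or DST, and fix a rational $0<\alpha<1$. If $\alpha\ge1/(e+1)$, there is a deterministic $((1-\alpha)\ln n+O(1))$-approximation in time $N^{O(n^\alpha)}$. If $\alpha<1/(e+1)$ and SH holds, no deterministic algorithm with this running time has ratio $(1-\alpha+o(1))\ln n$.*

*Proof.* The term $i=1$ of $\rho_k(\alpha)$ is $1-\alpha$. The term $i=2$ is $\frac e{e-1}(1-2\alpha)$, which exceeds $1-\alpha$ exactly when $\alpha<1/(e+1)$. If $\alpha\ge1/(e+1)>1/4$, the term $i=3$ is at most $\max\{0,3(1-3\alpha)\}\le1-\alpha$, and all later terms are negative. Apply Theorems 1 and 3. □

## 6 Conclusions

Under SH, the best leading constant for deterministic approximation of non-metric multilevel facility location in time $N^{O(n^\alpha)}$ is $\rho_k(\alpha)$. For $\alpha>0$, levels beyond the first $1/\alpha$ do not affect this constant.

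Our hard instances may have quasi-polynomially many facilities, because of the alphabet in Theorem 2. The lower bound is therefore a statement about $\ln n$, and we have not proved it for instances with polynomially many facilities. It also remains to determine the lower-order terms of the ratio, and whether the same ratio is possible in time $2^{O(n^\alpha)}N^{O(1)}$ for fixed $k$ and $\alpha$.

## References

1. A. Belgi and Z. Nutov. Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515, 2026.
2. J. Byrka and B. Rybicki. Improved LP-rounding approximation algorithm for $k$-level uncapacitated facility location. In *Proceedings of ICALP*, 2012.
3. M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *Journal of Algorithms*, 33:73–91, 1999.
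4. M. Cygan, M. M. Halldórsson, and G. Kortsarz. Tight bounds on subexponential time approximation of set cover and related problems. In *Proceedings of WAOA*, 2020.
5. M. Cygan, G. Kortsarz, and B. Laekhanukit. On subexponential running times for approximating directed Steiner tree and related problems. arXiv:1811.00710, 2018.
6. M. Cygan, Ł. Kowalik, and M. Wykurz. Exponential-time approximation of weighted set cover. *Information Processing Letters*, 109(16):957–961, 2009.
7. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.
8. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.
9. R. Fleischer, J. Li, S. Tian, and H. Zhu. Non-metric multicommodity and multilevel facility location. In *Proceedings of AAIM*, 2006.
10. Z. Friggstad, J. Könemann, Y. Kun-Ko, A. Louis, M. Shadravan, and M. Tulsiani. Linear programming hierarchies suffice for directed Steiner tree. In *Proceedings of IPCO*, 2014.
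11. N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1):66–84, 2000.
12. R. Ghuge and V. Nagarajan. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. In *Proceedings of SODA*, 2020.
13. F. Grandoni, B. Laekhanukit, and S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: A tight quasi-polynomial-time algorithm. In *Proceedings of STOC*, 2019.
14. M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.
15. E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *Proceedings of STOC*, 2003.
16. D. S. Hochbaum. Heuristics for the fixed cost median problem. *Mathematical Programming*, 22:148–162, 1982.
17. R. Krishnaswamy and M. Sviridenko. Inapproximability of the multi-level uncapacitated facility location problem. In *Proceedings of SODA*, 2012.
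18. D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. *Theory of Computing*, 11:221–235, 2015.
19. D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), Article 29, 2010.
20. T. Rothvoß. Directed Steiner tree and the Lasserre hierarchy. arXiv:1111.5473, 2011.
21. R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23:209–225, 1990.
22. J. Zhang. Approximating the two-level facility location problem via a quasi-greedy approach. In *Proceedings of SODA*, pages 808–817, 2004.
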